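# Support Size Control Beyond Polytopes: The Classical Conditions on ESS Patterns Admit Almost Sperner-Many States

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evolutionarily stable states (ESSs) of a matrix game satisfy two classical conditions: the quadratic form of the game is negative-definite along each support, and distinct states repel each other. Perturbing a negative-semidefinite matrix of order $n$ selects states among the vertices of a polytope, which has $\mathcal O(n^{\lfloor d/2\rfloor})$ vertices of support size $n-d$. We show that the two conditions imply no bound of this kind. For fixed $d\ge 3$ they admit $n^{\alpha_d-o(1)}$ states, where $\alpha_d>d\ln d/(1+\ln d)>d/2$. If $d\to\infty$ and $d=o(n)$, the largest number of states they admit is $\binom nd^{1-o(1)}$, so that the trivial bound is sharp on the logarithmic scale. Our states are strict local maximizers of the quadratic form plus a concave piecewise linear term. We do not show that they are ESSs of a matrix game.

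**Keywords** Evolutionary stability · Quadratic optimization · Local solutions · Upper Bound Theorem

## 1 Introduction

### 1.1 Motivation

Let $u_n(k)$ be the largest number of ESSs of support size $k$ in an $n\times n$ matrix game. For a symmetric payoff matrix $\mathsf A$, the ESSs are the strict local maximizers of $\mathbf x^\top\mathsf A\mathbf x$ over the standard simplex $\Delta^n$. The study of such numbers goes back to Cannings and coworkers [5,11]; see also [4]. Large instances were built in [3] and, with prescribed support size, by Bomze and Schachinger [2].

For small supports, $\lfloor n/k\rfloor^k\le u_n(k)\le\binom nk$ settles the order of magnitude. For large supports, $k=n-d$, constructions and upper bounds are far apart. The method of [2] starts from a negative-semidefinite matrix of rank $k-1$, whose candidate states are vertices of a $d$-polytope with at most $n$ facets. By the Upper Bound Theorem [9], there are at most

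$$2\binom{n}{\lfloor d/2\rfloor} \tag{1}$$

of them, roughly the square root of $\binom nd$. Several entries in the tables of [2], such as $14_3$, $27_5$, $105_4$ and $336_4$, equal the exact maximum number of vertices. It is therefore natural to look for an upper bound theorem for all games.

The obvious tools are two necessary conditions for coexistence, stated as (D) and (R) below. They imply that no support contains another [1], as well as the triangle exclusion rule of [11]. They also give the polytope values $2$ and $n$ for $d=1$ and $d=2$. Let $a_n(k)$ be the largest number of states of support size $k$ that satisfy them. We prove:

- For fixed $d\ge3$, we have $a_n(n-d)\ge n^{\alpha_d-o(1)}$, where $\alpha_3=1.72\ldots$, $\alpha_4=2.46\ldots$ and $\alpha_d/d\to1$.
- If $d\to\infty$ and $d=o(n)$, then $a_n(n-d)=\binom nd^{1-o(1)}$.
- If $1\le k\le n-\sqrt n$, then $a_n(k)\ge e^{-4\min\{k,n-k\}}\binom nk$.

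Thus (D) and (R) cannot yield $u_n(n-d)=\mathcal O(n^{cd})$ for all $d$ with any constant $c<1$.

These results concern $a_n(k)$. They fall short of determining $u_n(k)$ or the exponential growth rate of the number of ESSs, and they do not improve the known bounds on either.

### 1.2 Notation and Preliminaries

We write $[1:n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf e$, the identity matrix is $\mathsf I$, and $\mathcal S^n$ is the space of symmetric $n\times n$ matrices. The support of $\mathbf p\in\Delta^n$ is $I(\mathbf p)$.

A finite set $\mathcal P\subset\Delta^n$ is *admissible* for $\mathsf S\in\mathcal S^n$ if

**(D)** $\mathbf v^\top\mathsf S\mathbf v<0$ whenever $\mathbf p\in\mathcal P$, $\mathbf v\neq\mathbf o$, $\mathbf v\perp\mathbf e$ and $v_j=0$ for all $j\notin I(\mathbf p)$;

**(R)** $(\mathbf p-\mathbf q)^\top\mathsf S(\mathbf p-\mathbf q)>0$ for all distinct $\mathbf p,\mathbf q\in\mathcal P$.

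So $a_n(k)$ is the largest size of a set of states of support size $k$ that is admissible for some $\mathsf S$. The following facts are essentially known, and we include the short proofs.

**Proposition 1**

**(a)** *The ESSs of any real $n\times n$ matrix $\mathsf A$ form an admissible set. Hence $u_n(k)\le a_n(k)$.*

**(b)** *In an admissible set, no member has its support contained in that of another, and no $(k+1)$-set contains three supports of size $k$. Hence $a_n(n-d)\le\frac2d\binom n{d-1}$ for $1\le d<n$.*

**(c)** *The vertices of a polytope $\Delta^n\cap\ker\mathsf F^\top$ form an admissible set.*

*Proof* (a) By [7], condition (D) holds for $\mathsf A+\mathsf A^\top$. For two ESSs,

$$(\mathbf p-\mathbf q)^\top\mathsf A(\mathbf p-\mathbf q)=(\mathbf p^\top\mathsf A\mathbf p-\mathbf q^\top\mathsf A\mathbf p)+(\mathbf q^\top\mathsf A\mathbf q-\mathbf p^\top\mathsf A\mathbf q)\ge0 .$$

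Take $\mathsf S=\mathsf A+\mathsf A^\top+\varepsilon\mathsf I$ with $\varepsilon>0$ small.

(b) If $I(\mathbf q)\subseteq I(\mathbf p)$, then $\mathbf v=\mathbf p-\mathbf q$ violates (D) or (R).

Suppose a $(k+1)$-set contains three supports of size $k$, and restrict $\mathsf S$ to the vectors $\mathbf v\perp\mathbf e$ supported on that set. This form is negative-definite on a hyperplane and takes a positive value. Its positive vectors therefore form two opposite convex cones $\pm C$, and the relation $\mathbf q-\mathbf p\in C$ orders the three states linearly.

Let $\mathbf p$ be the middle state and $j$ its missing index. By (D), the coordinate $v_j$ has no zero on $C$, so its sign is constant there. But the other two states both have positive $j$th coordinate, which produces both signs. This is a contradiction. The inequality follows by counting pairs of a support and an $(n-d+1)$-set containing it.

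(c) Take $\mathsf S=\varepsilon\mathsf I-\mathsf F\mathsf F^\top$. Condition (R) is clear. At a vertex, every $\mathbf v$ as in (D) has $\mathsf F^\top\mathbf v\ne\mathbf o$, so (D) holds for small $\varepsilon>0$. □

## 2 Main Results

In Sect. 2.1 we replace the simplex by an arbitrary space with a quadratic form, in which auxiliary dimensions cost nothing. Sect. 2.2 contains the main step, which multiplies the number of states by $d$, only doubles the number of constraints, and can be repeated indefinitely. In Sect. 2.3 we iterate it and discard rarely used constraints. The asymptotic statements follow in Sect. 2.4.

### 2.1 Configurations

Let $V$ be a finite-dimensional real vector space with a symmetric bilinear form $\langle\cdot,\cdot\rangle$, possibly indefinite, and put $Q(\mathbf v)=\langle\mathbf v,\mathbf v\rangle$. The linear part of an affine function $x$ on $V$ is denoted by $\bar x$.

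A *$d$-configuration* consists of such a space, a list $x_1,\dots,x_m$ of affine functions, called *constraints*, and a finite nonempty set $W\subset V$ of *points*, such that:

**(C1)** all constraints are nonnegative on $W$, and exactly $d$ of them vanish at each point;

**(C2)** for each $\mathbf z\in W$, the form $Q$ is negative-definite on
$$F_{\mathbf z}:=\{\mathbf v\in V:\bar x_j(\mathbf v)=0\text{ whenever }x_j(\mathbf z)=0\};$$

**(C3)** $Q(\mathbf z-\mathbf z')>0$ for all distinct $\mathbf z,\mathbf z'\in W$.

**Lemma 2** *If there is a $d$-configuration with $m$ constraints and $N$ points, then $a_n(n-d)\ge N$ for all $n>m$.*

*Proof* Scale the constraints so that their sum is less than $1$ on $W$, and set
$$x_j:=\frac{1-x_1-\dots-x_m}{n-m}\qquad\text{for }m<j\le n.$$
The affine map $X=(x_1,\dots,x_n)$ sends $W$ to states in $\Delta^n$ of support size $n-d$.

Let $L$ be the linear part of $X$, with kernel $K$ and image $U$. As $K\subseteq F_{\mathbf z}$, the form $Q$ is negative-definite on $K$. So $V=K\oplus K^\perp$, where orthogonality refers to $\langle\cdot,\cdot\rangle$. Define a quadratic form on $U$ by $Q_U(L\mathbf v):=Q(\mathbf v)$ for $\mathbf v\in K^\perp$.

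We have $Q_U(L\mathbf v)\ge Q(\mathbf v)$ for every $\mathbf v\in V$. Hence $Q_U(X\mathbf z-X\mathbf z')>0$ for distinct points, and in particular $X$ is injective on $W$. If $\mathbf u\in U\setminus\{\mathbf o\}$ vanishes outside $I(X\mathbf z)$, then its preimage in $K^\perp$ lies in $F_{\mathbf z}$, so $Q_U(\mathbf u)<0$.

Let $\mathsf P$ be the Euclidean projection onto $U$, and define $\mathsf S$ by
$$\mathbf v^\top\mathsf S\mathbf v=Q_U(\mathsf P\mathbf v)-\kappa\|\mathbf v-\mathsf P\mathbf v\|^2 .$$
Then $X(W)$ satisfies (R) for every $\kappa$. The unit vectors occurring in (D) for which $Q_U(\mathsf P\mathbf v)\ge0$ form a compact set disjoint from $U$. Therefore (D) holds for large $\kappa$. □

**Lemma 3** *Given $d_i$-configurations with $m_i$ constraints and $N_i$ points for $i=1,2$, there is a $(d_1+d_2)$-configuration with $m_1+m_2$ constraints and $N_1N_2$ points.*

*Proof* Take the orthogonal direct sum of the spaces, both lists of constraints, and $W_1\times W_2$. The subspaces in (C2) are direct sums, and the values in (C3) add. □

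We also use the *trivial* $d$-configuration, which has $V=W=\{\mathbf o\}$ and $d$ constraints equal to zero.

### 2.2 Branching

A $d$-configuration is *coloured* if each constraint has a colour in $[1:d]$ and exactly one constraint of each colour vanishes at each point. *Ports* of a coloured configuration are vectors $\mathbf n_1,\dots,\mathbf n_d\in V$ such that:

**(P1)** every constraint $x$ of colour $c$ has $\bar x(\mathbf n_c)>0$ and $\bar x(\mathbf n_i)=0$ for $i\ne c$;

**(P2)** there is $\rho\in(0,\frac1d]$ with $\langle\mathbf n_i,\mathbf n_i\rangle=1$ and $\langle\mathbf n_i,\mathbf n_j\rangle=\rho$ for all $i\neq j$.

We make $d$ copies of a configuration and move the $i$th copy by an isometry that preserves every constraint whose colour is not $i$. The copies can then share those constraints. Moving a piece by an isometry that fixes the part along which it is attached is the idea behind bending in hyperbolic geometry [8]. The essential point here is that the result has ports again.

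**Lemma 4** *Let $d\ge3$, and let a coloured $d$-configuration with ports be given. Then there is another one with $d$ points $\mathbf z^{(1)},\dots,\mathbf z^{(d)}$ for each old point $\mathbf z$, and two constraints $x^0,x^1$ of colour $c$ for each old constraint $x$ of colour $c$, such that*

$$\begin{aligned}x^0(\mathbf z^{(i)})=0&\iff x(\mathbf z)=0\text{ and }i\ne c,\\ x^1(\mathbf z^{(i)})=0&\iff x(\mathbf z)=0\text{ and }i=c.\end{aligned}\tag{2}$$

*Proof* Choose $\eta$ with $1-\rho<\eta<\sqrt{1-\rho}$. Then choose $\theta>0$ so large that $C:=\cosh\theta$ and $s:=\sinh\theta$ satisfy

$$\delta:=s\eta-C(1-\rho)-\rho>0. \tag{3}$$

Let $V'=V\oplus\mathbb R^d$, where the second summand has basis $\mathbf f_1,\dots,\mathbf f_d$. Extend the form and the constraints by
$$Q\Big(\mathbf v+\sum_i b_i\mathbf f_i\Big)=Q(\mathbf v)-\sum_i b_i^2,\qquad x\Big(\mathbf v+\sum_i b_i\mathbf f_i\Big)=x(\mathbf v).$$

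The plane spanned by $\mathbf n_i$ and $\mathbf f_i$ is nondegenerate. Let $G_i$ be the linear isometry of $V'$ that fixes its orthogonal complement and satisfies
$$G_i\mathbf n_i=C\mathbf n_i+s\mathbf f_i,\qquad G_i\mathbf f_i=s\mathbf n_i+C\mathbf f_i .$$
For $\mathbf v\in V'$, put $a=\langle\mathbf v,\mathbf n_c\rangle$ and $b=-\langle\mathbf v,\mathbf f_c\rangle$. Then
$$G_c^{-1}\mathbf v=\mathbf v+\big((C-1)a-sb\big)\mathbf n_c+\big((C-1)b-sa\big)\mathbf f_c ,$$
so every old constraint $x$ of colour $c$ satisfies

$$\bar x(G_c^{-1}\mathbf v)=\bar x(\mathbf v)+\big((C-1)a-sb\big)\,\bar x(\mathbf n_c). \tag{4}$$

Put $\mathbf t_i:=\mathbf n_i+\eta\mathbf f_i$ and $T_i\mathbf v:=G_i\mathbf v+R\,\mathbf t_i$, where $R$ will be large. Define
$$\mathbf z^{(i)}:=T_i\mathbf z,\qquad x^0:=x,\qquad x^1:=x\circ T_c^{-1}\quad\text{for $x$ of colour $c$}.$$

*Condition (C1) and relation (2).* Let $x$ have colour $c$. For $i\ne c$, the functional $\bar x$ vanishes on $\mathbf n_i$ and $\mathbf f_i$, so

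$$x\circ T_i=x\qquad(i\neq c). \tag{5}$$

Hence $x^0(\mathbf z^{(i)})=x(\mathbf z)$ for $i\ne c$, and by definition $x^1(\mathbf z^{(c)})=x(\mathbf z)$.

It remains to see that all other values are positive. As $R\to\infty$,
$$x^0(\mathbf z^{(c)})=R\,\bar x(\mathbf n_c)+\mathcal O(1).$$
For $i\ne c$, apply (4) to $\mathbf v=\mathbf t_i-\mathbf t_c$. Here $\bar x(\mathbf v)=-\bar x(\mathbf n_c)$, $a=\rho-1$ and $b=-\eta$, which gives
$$x^1(\mathbf z^{(i)})=R\,\bar x\big(G_c^{-1}(\mathbf t_i-\mathbf t_c)\big)+\mathcal O(1)=R\,\delta\,\bar x(\mathbf n_c)+\mathcal O(1).$$
By (P1) and (3), these finitely many values are positive for large $R$.

*Condition (C2).* By (2) and (5), the new constraints vanishing at $\mathbf z^{(i)}$ are the functions $x\circ T_i^{-1}$ with $x(\mathbf z)=0$. Therefore
$$F_{\mathbf z^{(i)}}=G_i(F_{\mathbf z}\oplus\mathbb R^d).$$
The form is negative-definite on $F_{\mathbf z}\oplus\mathbb R^d$, and $G_i$ is an isometry.

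*Condition (C3).* Within one copy the values in (C3) are unchanged. For $i\ne j$ and any old points $\mathbf y,\mathbf z$,
$$Q(\mathbf y^{(i)}-\mathbf z^{(j)})=R^2Q(\mathbf t_i-\mathbf t_j)+\mathcal O(R)=2R^2(1-\rho-\eta^2)+\mathcal O(R).$$
This is positive for large $R$, by the choice of $\eta$.

*Ports.* Let $\beta:=\rho(C-1)/s$, so that $0<\beta<\rho$, and put
$$\tilde{\mathbf n}_i:=\mathbf n_i+\beta\sum_{j\ne i}\mathbf f_j .$$
Let $x$ have colour $c$. Clearly $\bar x^0(\tilde{\mathbf n}_i)=\bar x(\mathbf n_i)$. For $x^1$ we use (4). If $i\ne c$, then $a=\rho$ and $b=\beta$, so $\bar x^1(\tilde{\mathbf n}_i)=0$. If $i=c$, then $a=1$ and $b=0$, so $\bar x^1(\tilde{\mathbf n}_c)=C\,\bar x(\mathbf n_c)>0$. This proves (P1).

Since $\beta<\rho\le1/d$, both of the numbers
$$\langle\tilde{\mathbf n}_i,\tilde{\mathbf n}_i\rangle=1-(d-1)\beta^2,\qquad\langle\tilde{\mathbf n}_i,\tilde{\mathbf n}_j\rangle=\rho-(d-2)\beta^2\quad(i\ne j)$$
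are positive. After normalization, the common inner product is
$$\rho'=\frac{\rho-(d-2)\beta^2}{1-(d-1)\beta^2}>0 .$$
Finally $\rho'\le\rho$, because $(d-1)\rho<1\le d-2$. So (P2) holds. □

### 2.3 Construction

**Theorem 5** *For all $d\ge3$ and $r\ge1$ there is a $d$-configuration with $d\binom{rd}{r}$ constraints and $(rd)!/(r!)^d$ points. Consequently,*

$$a_n(n-d)\ \ge\ \frac{(rd)!}{(r!)^d}\qquad\text{whenever}\quad n>d\binom{rd}{r}. \tag{6}$$

*Proof* Start with $V=\mathbb R^d$ and the form with matrix $(1-\frac1d)\mathsf I+\frac1d\mathbf e\mathbf e^\top$. Take the single point $\mathbf o$, and take the $c$th coordinate function as the only constraint of colour $c$. This is a coloured $d$-configuration, and the unit vectors are ports.

Apply Lemma 4 a total of $D=rd$ times. The points $\mathbf z_w$ are now indexed by the words $w\in[1:d]^D$. The constraints $x_{c,B}$ are indexed by a colour $c$ and the set $B\subseteq[1:D]$ of steps at which the superscript $1$ was chosen. By (2),
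$$x_{c,B}(\mathbf z_w)=0\iff B=\{\ell:w_\ell=c\}.$$

Keep only the words in which every letter occurs $r$ times, and the constraints with $|B|=r$. No discarded constraint vanishes at a remaining point, so (C1)–(C3) still hold. Lemma 2 gives (6). □

*Remark 1* Restricting a product structure to balanced words is a standard counting device, familiar from [6].

**Example 6** The table compares (6) with the largest number of vertices of a $d$-polytope with $n$ facets, which is $2n-4$ for $d=3$ and $n(n-3)/2$ for $d=4$.

| $d$ | $r$ | $n$ | admissible states | polytope maximum |
|---|---|---|---|---|
| 3 | 2 | 46 | 90 | 88 |
| 3 | 3 | 253 | 1680 | 502 |
| 4 | 4 | 7281 | 63063000 | 26495559 |

### 2.4 Results

For $d\ge3$, define
$$h_d:=\ln d+(d-1)\ln\frac d{d-1},\qquad\alpha_d:=\frac{d\ln d}{h_d}.$$
Since $h_d<1+\ln d$ and $\ln d>1$, we have $\alpha_d>d\ln d/(1+\ln d)>d/2$.

**Theorem 7**

**(a)** *For every $d\ge3$ there is $c_d>0$ such that, for all large $n$,*
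$$c_d\,\frac{n^{\alpha_d}}{(\ln n)^d}\ \le\ a_n(n-d)\ \le\ \frac2d\binom n{d-1}.$$

**(b)** *If $d=d(n)\to\infty$ and $d/n\to0$, then*
$$\ln a_n(n-d)\sim\ln\binom nd .$$

**(c)** *If $1\le k\le n-\sqrt n$, then*
$$e^{-4\min\{k,\,n-k\}}\binom nk\ \le\ a_n(k)\ \le\ \binom nk .$$

*Proof* All upper bounds follow from Proposition 1(b). Throughout, let $q:=\lfloor(n-1)/d\rfloor$, so that $dq<n\le2dq$.

(a) We use two standard estimates:
$$\binom{rd}{r}\le e^{rh_d},\qquad\frac{(rd)!}{(r!)^d}\ge\frac{d^{rd}}{(rd+1)^d}.$$
The first says that a binomial probability with parameter $1/d$ is at most one. The second holds because the left side is the largest of at most $(rd+1)^d$ multinomial coefficients with sum $d^{rd}$.

Take $r=\lfloor(\ln q)/h_d\rfloor$. For large $q$, Theorem 5 yields a $d$-configuration with at most $dq$ constraints and at least

$$c'_d\,q^{\alpha_d}(\ln q)^{-d} \tag{7}$$

points, where $c'_d>0$ depends only on $d$. Now apply Lemma 2.

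(b) Fix $d_0\ge3$. By Lemma 3, we can combine $\lfloor d/d_0\rfloor$ copies of the $d_0$-configuration from (7) with a trivial configuration. This gives a $d$-configuration with at most $dq<n$ constraints. Since $d\to\infty$ and $q\to\infty$,
$$\ln a_n(n-d)\ge(1-o(1))\,\frac{\alpha_{d_0}}{d_0}\,d\ln q .$$
On the other hand, $\ln\binom nd\sim d\ln q$. The claim follows because $\alpha_{d_0}/d_0\to1$ as $d_0\to\infty$.

(c) Let $d=n-k$. A product of $k$ simplices, each with at least $\lfloor n/k\rfloor$ vertices, is a polytope as in Proposition 1(c), and its vertices have support size $k$. Thus
$$a_n(k)\ge\lfloor n/k\rfloor^k\ge(2e)^{-k}\binom nk .$$

It remains to prove $a_n(k)\ge e^{-4d}\binom nd$. We have $\binom nd\le(2eq)^d$, which settles the case $q\le2$. So let $q\ge3$. From $d\ge\sqrt n$ we get $q\le d$. Write $d=jq+d'$ with $0\le d'<q$.

Take $j$ copies of the $q$-configuration of Theorem 5 with $r=1$, each having $q^2$ constraints and $q!$ points. Add the corresponding $d'$-configuration if $d'\ge3$, and the trivial one otherwise. There are at most $dq<n$ constraints in total.

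Using $t!\ge(t/e)^t$ and $(d'/q)^{d'}\ge e^{-q/e}$, the number of points is at least
$$\tfrac12(q!)^j\,d'!\ \ge\ \tfrac12\,(q/e)^d\,e^{-d/e}\ \ge\ \tfrac12\,\big(2e^{2+1/e}\big)^{-d}\binom nd\ \ge\ e^{-4d}\binom nd .\qquad\square$$

*Remark 2* In the range of Theorem 7(b), the logarithm of (1) is $(\frac12+o(1))\ln\binom nd$. So the admissible sets constructed here are about the square of the largest candidate sets available to the method of [2]. On this scale, (D) and (R) are no more restrictive than the requirement that the supports form an antichain [10].

## 3 From Admissible States to Local Solutions

Conditions (D) and (R) concern only curvature. The next result shows that the missing first-order conditions can always be supplied by a concave term, such as the worst case over finitely many linear payoff scenarios.

**Proposition 8** *Let $\mathcal P\neq\emptyset$ be admissible for $\mathsf S$. Then there is a concave piecewise linear function $g$, affine near each member of $\mathcal P$, such that every $\mathbf p\in\mathcal P$ is a strict local maximizer of $\mathbf x^\top\mathsf S\mathbf x+g(\mathbf x)$ over $\Delta^n$.*

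*Proof* Put $\sigma_{\mathbf p}(\mathbf x):=\sum_{j\notin I(\mathbf p)}x_j$, which lies in $[0,1]$ on $\Delta^n$. Choose $\varepsilon>0$ smaller than all values occurring in (R), and let
$$g(\mathbf x):=\min_{\mathbf p\in\mathcal P}\big[\mathbf p^\top\mathsf S\mathbf p-2\mathbf p^\top\mathsf S\mathbf x-\varepsilon\sigma_{\mathbf p}(\mathbf x)\big].$$
Then
$$\mathbf x^\top\mathsf S\mathbf x+g(\mathbf x)=\min_{\mathbf p\in\mathcal P}\big[(\mathbf x-\mathbf p)^\top\mathsf S(\mathbf x-\mathbf p)-\varepsilon\sigma_{\mathbf p}(\mathbf x)\big].$$
At $\mathbf x=\mathbf p$, the term indexed by $\mathbf p$ is zero and all others are positive. So this term alone is active near $\mathbf p$.

For $\mathbf x\in\Delta^n$, write $\mathbf x-\mathbf p=\mathbf v+\mathbf h$, where $\mathbf v\perp\mathbf e$ vanishes outside $I(\mathbf p)$ and $\|\mathbf h\|\le2\sigma_{\mathbf p}(\mathbf x)$. By (D), there are constants $\mu,M>0$ such that the active term is at most
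$$-\mu\|\mathbf v\|^2-\big(\varepsilon-M\|\mathbf x-\mathbf p\|\big)\,\sigma_{\mathbf p}(\mathbf x).$$
This is negative for all $\mathbf x\ne\mathbf p$ close to $\mathbf p$. □

Hence all lower bounds of Theorem 7 are attained by strict local solutions of a quadratic problem with a concave term, each lying in a face on which the quadratic part alone is strictly concave.

To obtain ESSs of a partnership game in this way, $g$ would have to be affine, whereas ours has one piece for each state. Whether matrix games can approach the numbers in Theorem 7 remains open. Any proof that they cannot must use more than (D) and (R), for instance the individual equilibrium inequalities against the unused pure strategies.
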